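# The Price of the Softmax: Temperature and Scale in Multitask Policy Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns several tasks from several teachers faces values on different scales, and features too coarse to reproduce them. Actor-Mimic addresses the first difficulty by passing each teacher's Q-values through a softmax and training a greedy student by cross-entropy. We ask how much reward this step gives up. Suppose the student's features represent the action gaps of $N$ teachers with $A$ actions, up to an additive error $\delta$ and a scale mismatch $\kappa$. We show that at temperature $\tau$ the worst-case per-step regret on a task is, up to universal constants,
$$\sqrt{NA}\,\Delta+NA\min\{\Delta,\Delta^2/\tau\},\qquad \Delta=\delta+(\kappa-1)\tau\log A .$$
At zero temperature it is exactly $N(A-1)\delta$. Neither quantity depends on the size of the values, the number of features or the training loss. We then show that no other transformation of the teacher's values improves on the best temperature by more than a constant factor. Finally, adding rank-dependent offsets to the student's logits during training removes the factor $A-1$, which is optimal among deterministic methods that ignore each task's scale.

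## 1 Introduction

Policy distillation is a standard way of merging specialist agents into one network. In Actor-Mimic (Parisotto et al., 2016), each specialist is a Q-network trained on one Atari game. Its authors found direct regression on Q-values difficult because the value ranges of the games differ. They therefore converted the values into Boltzmann policies, trained the student by cross-entropy on the states it visits, and let it act $\epsilon$-greedily.

This conversion seems to discard the information that determines return. Once an action is several temperatures worse than the best one, its target probability is nearly zero, whether it loses a point or ends the game. The guarantee given for Actor-Mimic, which comes from DAGGER (Ross et al., 2011), accordingly multiplies the training loss by the cost of the worst mistake. The scale of the values thus reappears in the bound. This leaves open whether the softmax protects against scale, what the protection costs, and whether another transformation would do better.

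The contribution of this paper is to answer these three questions with matching upper and lower bounds. We first show that a minimizer of the cross-entropy is sensitive to costs, including costs it is never shown, whenever its features approximate the experts' action gaps. We determine its worst-case regret at every temperature. We then prove that a well-chosen softmax is optimal among all transformations of the experts' values. Lastly, we show that a small change on the student's side removes the dependence on the number of actions.

## 2 Background: Actor-Mimic

There are $N$ games with disjoint finite state spaces and $A\ge2$ actions. At a state $s$, the expert for that game reports $Q(s)\in\mathbb R^A$. The gap of an action is
$$g(s,a)=\max_{a'}Q(s,a')-Q(s,a).$$

As in the analysis of Parisotto et al., the student has features $\phi(s)\in\mathbb R^K$ and one output matrix $\theta\in\mathbb R^{K\times A}$ shared by all games. Its logits are $z(s)=\theta^\top\phi(s)$, and $p(s)=\operatorname{softmax}(z(s))$. Let $D_i$ be the training distribution in game $i$, and let $D=\frac1N\sum_iD_i$. Policy regression holds $D$ fixed and minimizes
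$$\mathcal L(\theta)=\mathbb E_{s\sim D}\Big[-\sum_a\Pi(Q(s))_a\log p_a(s)\Big]+\lambda\|\theta\|^2, \tag{1}$$
where $\Pi(Q)=\Pi_\tau(Q)=\operatorname{softmax}(Q/\tau)$. Matrix norms are Frobenius norms. In a deep student, $\phi$ is the last hidden layer. Since (1) is convex in $\theta$, every stationary point of the full network minimizes (1) for its own features.

Let $\hat a(s)$ maximize $z(s)$, with ties going to the lowest index. The student's regret in game $i$ is
$$r_i=\mathbb E_{s\sim D_i}\,g(s,\hat a(s)). \tag{2}$$

This measures return when the data come from the student. If the expert is optimal and $D_i$ is the normalized discounted occupancy of the greedy student, the lost return is exactly $r_i/(1-\gamma)$ (Kakade & Langford, 2002). A stationary distribution is the special case in which the first state is drawn from it. For an $\epsilon$-greedy student, $r_i$ is replaced by $(1-\epsilon)r_i$ plus $\epsilon$ times the mean gap of a random action.

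## 3 Policy Regression with Imperfect Features

### 3.1 Approximation Condition

Fix $\delta\ge0$ and $\kappa\ge1$. We assume that there are a matrix $w$ and numbers $b(s)$ such that $q(s)=w^\top\phi(s)$ satisfies
$$g(s,a)\ \le\ b(s)-q(s,a)\ \le\ \kappa\,g(s,a)+\delta\qquad\text{for all }s,a. \tag{3}$$
The student does not know $w$, and its features need not represent state values.

Write $\operatorname{osc}(v)=\max_av_a-\min_av_a$. The main example of (3) is a single output layer that fits every game once the games are expressed in suitable units:
$$\operatorname{osc}\big(q(s)-c_iQ(s)\big)\le\delta\quad\text{in game }i,\qquad c_i\in[1,\kappa]. \tag{4}$$
Under (3), acting greedily on $q$ has regret at most $\delta$. We study how much training amplifies this error.

### 3.2 Policy Regression Objective

A *target* is any map $\Pi$ from $\mathbb R^A$ to distributions over actions that commutes with permutations of the actions and satisfies $\langle\Pi(Q),Q\rangle>\frac1A\sum_aQ_a$ for at least one $Q$. No continuity is required. Examples include label smoothing, $\epsilon$-greedy labels, top-$k$ truncation, and temperatures chosen from the spread of the values at each state. A target is *hard* if $\Pi(Q)$ is always supported on the maximizers of $Q$. This is the zero-temperature case.

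We define $R(\Pi)$ as the supremum of $\max_ir_i$ over all games, features and distributions satisfying (3), and over all minimizers of (1) with $\lambda=0$.

### 3.3 Rank Regression Objective

We also consider an objective that uses only the order of the expert's values. List the actions at $s$ from best to worst as $a_0,\dots,a_{A-1}$, breaking ties by index. For $\omega\ge2$, let
$$\mathcal L_{\rm rank}(\theta)=\mathbb E_{s\sim D}\Big[\log\sum_{j=0}^{A-1}\omega^j e^{z(s,a_j)}-z(s,a_0)\Big]+\lambda\|\theta\|^2. \tag{5}$$
This is the cross-entropy of the expert's best action after $j\log\omega$ is added to the logit of $a_j$. The offsets are used only in training. The objective is convex, and is unchanged by any strictly increasing transformation of the values, even one that varies from state to state.

## 4 Regret Properties of Actor-Mimic

The lower bounds assume $N\ge2$, while the upper bounds hold for every $N$. Each bound in this section also holds for the mean regret $\frac1N\sum_ir_i$, with $N$ replaced by $1$ in the formula.

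### 4.1 Boltzmann targets

Define
$$\Delta=\delta+(\kappa-1)\tau\log A,\qquad \Psi_\tau(x)=\sqrt{NA}\,x+NA\min\{x,x^2/\tau\}.$$
The following theorem is proved in Appendix A.

**Theorem 1.** *There is a universal constant $c>0$ such that, for every $\tau>0$,*
$$c\,\Psi_\tau(\Delta)\le R(\Pi_\tau)\le36\,\Psi_\tau(\Delta).$$
*For every hard target and every $\kappa$,*
$$R(\Pi)=N(A-1)\delta .$$
*With weight decay, set $\xi=\|w\|\sqrt{\lambda\log A}$. The upper bounds become $36\Psi_\tau(\Delta+\xi)$ and $N(A-1)\delta+2NA\xi$.*

The softmax therefore does limit the effect of scale. A mismatch $\kappa$ acts like an additive error $(\kappa-1)\tau\log A$, however large the values are. Lowering the temperature shrinks this error, but raises the amplification from $\sqrt{NA}$ to $NA$.

The upper bound cannot be deduced from a small training loss. A state of probability $m$ and gap $u$, at which the student is nearly uniform and wrong, adds about $m\log A$ to the loss and $mu$ to the regret. Our proof instead uses the vanishing gradient, which forces the *reverse* divergence $\mathrm{KL}(p\|\Pi_\tau(Q))$ to be small on average.

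The lower bounds use exactly optimal experts, $2A$ features and one scale per game, as in (4). The student has no ties. States are drawn independently of actions, so the training distribution is the student's own.

The upper bounds remain valid when games mask out some actions. For $\tau>0$, they also allow $\delta$ in (3) to depend on the state, with its root mean square under $D$ used in $\Delta$.

### 4.2 Arbitrary targets

The next theorem, proved in Appendix B, shows that changing the target cannot avoid this trade-off.

**Theorem 2.** *(a) Up to universal constant factors,*
$$\inf_\Pi R(\Pi)\ \asymp\ \delta\Big(\sqrt{NA}+NA\min\{1,(\kappa-1)\log A\}\Big),$$
*even if the target may depend on $N,A,\delta,\kappa$. For $\delta>0$ and $\kappa>1$, this order is attained by the softmax at temperature*
$$\tau^*=\frac{\delta}{(\kappa-1)\log A}.$$

*(b) Let $\delta=0$. If $\kappa=1$, then $R(\Pi)=0$ exactly when $\Pi$ is hard or equals $\Pi_\tau$ for one fixed $\tau$. If $\kappa>1$, then $R(\Pi)=0$ exactly when $\Pi$ is hard.*

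By part (b), label smoothing or a state-dependent temperature can make the student choose wrong actions even when its features represent the experts' values perfectly.

### 4.3 Rank regression

Call a training method *unit-free* if its output does not change when each game's values are multiplied by a positive constant. The following theorem is proved in Appendix C.

**Theorem 3.** *For every $\kappa$, each minimizer of (5) satisfies*
$$\max_ir_i\le\sum_ir_i\le\frac{\omega}{\omega-1}\,N\Big(\delta+2\|w\|\sqrt{\lambda A\log\omega}\Big).$$
*Conversely, every deterministic unit-free method that outputs a matrix $\theta$ has worst-case regret at least $N\delta$, already for $\kappa=1$.*

Hard labels are thus exactly $A-1$ times worse than the unit-free optimum, which rank regression approaches as $\omega$ grows. The restriction to unit-free methods matters. A method that uses the units could treat (3) as a linear program and obtain regret $\delta$ in every game.

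### 4.4 Performance Guarantee

When the student generates its own data, training need not settle at a minimizer. The upper bound of Theorem 1 holds along the trajectory regardless (Appendix D).

**Proposition 1.** *Let $\|\phi(s)\|\le1$, $\|w\|\le W$ and $\tau>0$. Let $s_1,\dots,s_n$ be any sequence with $n/N$ states from each game. Starting from $\theta=0$, take one gradient step on the cross-entropy at each state, with step size $\eta=\max\{1,W/(\tau\sqrt n)\}$. In every game, the greedy actions chosen before the updates have average gap at most*
$$36\,\Psi_\tau\big(\Delta+W/\sqrt n\big).$$

No assumption on mixing, or on continuity of the action-selection rule, is needed.

## 5 Consequences

### 5.1 Multitask

For eight games with 18 actions, hard labels can amplify the approximation error in one game by a factor arbitrarily close to $136$. Rank regression with $\omega=2$ amplifies it by at most $16$.

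When $(\kappa-1)\log A$ is small and $NA$ is large, the temperature $\tau^*$ is much better than hard labels. When $(\kappa-1)\log A\ge1$, no target improves on hard labels by more than a constant. For any $\kappa>1$, the worst-case regret diverges as $\tau\to\infty$.

### 5.2 Noisy experts

Parisotto et al. observed that the student outscored its expert on several games. Theorem 1 gives one mechanism by which this can happen (Appendix D).

**Proposition 2.** *Suppose the true values satisfy (3) with $\delta=0$ and $\kappa=1$. Let the experts report them with errors of magnitude at most $\nu$ that have mean zero under $D$, conditional on $\phi(s)$. With $\lambda=0$, the student trained at temperature $\tau$ has true regret*
$$O\big(\sqrt{NA}\,\nu^2/\tau+NA\,\nu^4/\tau^3\big)$$
*in every game.*

The greedy expert can have regret of order $\nu$. The student's regret is of smaller order once $\tau\gg\nu\sqrt{NA}$.

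### 5.3 Feature regression

Actor-Mimic also trains a linear map $f$ to predict the expert's features $h_E$ from $\phi$. Consider one game, absorb biases into the features, and write $Q=Vh_E$, where the rows of $V$ have norm at most $v$. Then $q=Vf(\phi)$ satisfies (3) with $\kappa=1$ and
$$\delta(s)=2v\|f(\phi(s))-h_E(s)\|.$$
Theorem 1 therefore applies with $\delta^2$ equal to $4v^2$ times the mean feature regression loss. This loss alone certifies the student's regret. The argument extends to games with separate output layers. It does not extend to a shared layer, because the maps $V_if_i$ can differ.

## 6 Related Work

Temperature in distillation goes back to Hinton et al. (2015), who noted that high temperatures amount to logit matching. Rusu et al. (2016) found on Atari that a sharpened softmax outperformed both hard labels and value regression. Theorems 1 and 2 identify a regime in which an intermediate temperature is best. To our knowledge, sharp regret bounds in terms of temperature and scale, and optimality among all targets, were not previously known.

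The closest work is on value-based imitation. AggreVaTe (Ross & Bagnell, 2014) trains directly on the expert's costs. Swamy et al. (2021) treat imitation as the matching of value moments. Moulin et al. (2025) and Viano et al. (2026) give saddle-point algorithms that replace realizability of the expert's policy with realizability of value functions. The latter also show that interaction is necessary when only the expert's value function is realizable. Their results cover general function classes, whereas ours concern a linear output layer. In that setting we show that ordinary cross-entropy suffices, allow additive and multiplicative misspecification, and determine the cost of acting greedily.

That likelihood maximization matches feature expectations, and hence linear values, is the principle behind Ziebart et al. (2008), building on Abbeel & Ng (2004). Our upper bounds start from it. Rohatgi et al. (2025) and Liu et al. (2026) study approximation factors for misspecified imitation, measured by divergences between trajectory distributions. Amortila et al. (2023) determine optimal approximation factors for value estimation.

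Lemma 2 below is a calibration inequality of the kind studied by Osokin et al. (2017). Theorem 2(b) is related in spirit to the failure of convex losses under label noise (Long & Servedio, 2010). Objective (5) is a softmax-margin loss (Gimpel & Smith, 2010). Margins equal to the true costs classically bound those costs (Tsochantaridis et al., 2005), and online inverse optimization controls the average cost of its iterates from decisions alone (Bärmann et al., 2017). Theorem 3 shows that rank margins give one minimizer a guarantee for all costs consistent with the ranking.

## 7 Discussion

We have determined how much a greedy student can lose when its experts' values are replaced by a distribution over actions. The softmax trades sensitivity to scale against amplification of approximation error, and no other target makes this trade better by more than a constant. The dependence on the number of actions can nevertheless be removed by offsetting the student's logits.

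These are worst-case results, and we have not optimized the universal constants or run experiments. They apply to the features a network has learned, and do not show that training makes $\delta$ small. A direction for future work is to test whether rank regression also produces useful features for transfer.

## References

- Abbeel, P. and Ng, A. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.
- Amortila, P., Jiang, N. and Szepesvári, C. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.
- Bärmann, A., Pokutta, S. and Schneider, O. Emulating the expert: Inverse optimization through online learning. *ICML*, 2017.
- Gimpel, K. and Smith, N. Softmax-margin CRFs: Training log-linear models with cost functions. *NAACL*, 2010.
- Hinton, G., Vinyals, O. and Dean, J. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
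- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Liu, H., Wei, C.-Y. and Zimmert, J. Reverse-KL policy distillation: Statistical guarantees and limits. arXiv:2610.30844, 2026.
- Long, P. and Servedio, R. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- Moulin, A., Neu, G. and Viano, L. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. *NeurIPS*, 2025.
- Osokin, A., Bach, F. and Lacoste-Julien, S. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.
- Parisotto, E., Ba, J. and Salakhutdinov, R. Actor-Mimic: Deep multitask and transfer reinforcement learning. *ICLR*, 2016.
- Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A. and Foster, D. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*, 2025.
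- Ross, S. and Bagnell, J. A. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.
- Ross, S., Gordon, G. and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- Rusu, A. et al. Policy distillation. *ICLR*, 2016.
- Swamy, G., Choudhury, S., Bagnell, J. A. and Wu, Z. S. Of moments and matching. *ICML*, 2021.
- Tsochantaridis, I., Joachims, T., Hofmann, T. and Altun, Y. Large margin methods for structured and interdependent output variables. *JMLR*, 2005.
- Viano, L., Moulin, A., Huang, A., Cevher, V., Amortila, P. and Foster, D. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
- Ziebart, B., Maas, A., Bagnell, J. A. and Dey, A. Maximum entropy inverse reinforcement learning. *AAAI*, 2008.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

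## Appendix A: Proof of Theorem 1

Write $M=NA$ and $\psi(x)=\min\{x,x^2\}$, so that
$$\Psi_\tau(\tau x)=\tau\big(\sqrt M\,x+M\psi(x)\big).$$
The function $\psi$ is increasing and superadditive, and $\psi(kx)\le k^2\psi(x)$ for $k\ge1$.

### A.1 Upper bounds

**Lemma 1.** *Let $(z,Q,q)$ be random, with $(Q,q)$ satisfying (3). Put $p=\operatorname{softmax}(z)$ and $\pi=\Pi_\tau(Q)$. If, for some $\xi\ge0$,*
$$\mathbb E\langle p-\pi,z-q/\tau\rangle\le\mathbb E\,\mathrm{KL}(\pi\|p)+2\psi(\xi/\tau), \tag{6}$$
*then $\mathbb E\,\mathrm{KL}(p\|\pi)\le18\,\psi((\Delta+\xi)/\tau)$.*

*Proof.* Let $u=(b-q-g)/\tau$. By (3), $0\le u\le((\kappa-1)g+\delta)/\tau$. Since $(q-Q)/\tau+u$ is constant over actions,
$$\mathrm{KL}(p\|\pi)+\mathrm{KL}(\pi\|p)=\langle p-\pi,z-Q/\tau\rangle=\langle p-\pi,z-q/\tau\rangle+\langle\pi-p,u\rangle. \tag{7}$$
The Gibbs variational inequality gives $-2\langle p,u\rangle\le\mathrm{KL}(p\|\pi)+\log\langle\pi,e^{-2u}\rangle$. Using $\log x\le x-1$ and $e^{-2u}-1+2u\le2\psi(u)$, we get
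$$\langle\pi-p,u\rangle\le\tfrac12\mathrm{KL}(p\|\pi)+\langle\pi,\psi(u)\rangle. \tag{8}$$

Because $\pi_a\le e^{-g_a/\tau}$, an action drawn from $\pi$ satisfies $\Pr(g/\tau>t)\le(A-1)e^{-t}$ for $t\ge0$. Thus $g/\tau$ is stochastically dominated by $\log(A-1)$ plus a unit exponential variable. Its $L^2$ norm is at most $\log(A-1)+\sqrt2\le3\log A$.

Taking the norm over both the state and the action gives $\|u\|_{L^2}\le3\Delta/\tau$. Hence
$$\mathbb E\langle\pi,\psi(u)\rangle\le\psi(\|u\|_{L^2})\le9\psi(\Delta/\tau).$$
Combining (6)–(8) gives $\frac12\mathbb E\,\mathrm{KL}(p\|\pi)\le2\psi(\xi/\tau)+9\psi(\Delta/\tau)$, and superadditivity completes the proof. ∎

**Lemma 2.** *Every maximizer $\hat a$ of $z$ satisfies*
$$\log\cosh\frac{g(\hat a)}{2\tau}\le A\,\mathrm{KL}(p\|\pi).$$
*Under (6), the mean of $g(\hat a)$ conditional on any event of probability $1/N$ is at most $36\Psi_\tau(\Delta+\xi)$.*

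*Proof.* Assume $t=g(\hat a)/\tau>0$, and let $S$ consist of $\hat a$ and one optimal action. By the chain rule, $\mathrm{KL}(p\|\pi)$ is at least $p(S)\ge1/A$ times the divergence conditional on $S$.

Conditional on $S$, the action $\hat a$ has probability at least $1/2$ under $p$, and $1/(1+e^t)$ under $\pi$. The conditional divergence is smallest when the first probability is $1/2$, where it equals $\log\cosh(t/2)$. This proves the first claim.

Let $r$ be the conditional mean in the second claim. By Jensen's inequality and Lemma 1,
$$\log\cosh(r/2\tau)\le v:=18M\psi((\Delta+\xi)/\tau).$$
Therefore
$$r/2\tau\le v+\log\big(1+\sqrt{1-e^{-2v}}\big)\le v+\sqrt{2v}.$$
The claim follows from $\sqrt{\psi(x)}\le x$. ∎

*Boltzmann targets.* Let $\theta$ minimize (1). Comparison with $\theta=0$ shows that the mean cross-entropy and $\lambda\|\theta\|^2$ are each at most $\log A$. The gradient vanishes, so
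$$\mathbb E[\phi(p-\pi)^\top]=-2\lambda\theta. \tag{9}$$
With $\xi=\|w\|\sqrt{\lambda\log A}$, it follows that
$$\mathbb E\langle p-\pi,z-q/\tau\rangle=-2\lambda\langle\theta,\theta-w/\tau\rangle\le\min\Big\{\frac{\lambda\|w\|^2}{2\tau^2},\frac{2\xi}{\tau}\Big\}\le2\psi(\xi/\tau).$$
Apply Lemma 2 to the event that the state belongs to game $i$. For the mean regret, apply it to the whole space.

*Hard targets.* Draw $a^*$ from $\Pi(Q)$. By (3), $q_{a^*}-q_a\ge g_a-\delta$ for each $a\ne a^*$. Pairing (9) with $w$ gives
$$\mathbb E\langle p,g\rangle-\delta\,\mathbb E(1-p_{a^*})\le\mathbb E\big[q_{a^*}-\langle p,q\rangle\big]=2\lambda\langle\theta,w\rangle\le2\xi .$$
Since $\mathbb E[-\log p_{a^*}]\le\log A$, Jensen's inequality gives $\mathbb Ep_{a^*}\ge1/A$. Also $g(\hat a)\le A\langle p,g\rangle$. The mean regret is therefore at most $(A-1)\delta+2A\xi$, and each $r_i$ is at most $N$ times this.

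### A.2 Lower bounds

We first show that any bound on regret implies a pointwise inequality with two unknown coefficients. Fix a target $\Pi$, and let $\lambda=0$.

Assign scale $\kappa$ to $\lfloor N/2\rfloor$ games and scale $1$ to the rest, including game 1. A *type of scale $c$* is a triple $(z,Q,q)$ with $\operatorname{osc}(q-cQ)\le\delta$. For a type, put
$$G=\operatorname{softmax}(z)-\Pi(Q).$$
The *null type* is $(0,0,0)$. By symmetry, $\Pi(0)$ is uniform.

**Lemma 3.** *For each game, choose a finitely supported distribution on types of its scale, with each $z$ having a unique maximizer. Suppose that, averaging over games and types,*
$$\mathbb E\langle G,z\rangle=\mathbb E\langle G,q\rangle=0.$$
*Then there is a problem satisfying (4), with optimal experts and $K=2A$, in which (1) has a minimizer. For every minimizer, $r_i$ equals the mean of $g(\arg\max z)$ over the types of game $i$.*

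*Proof.* At each step of game $i$, independently draw a type and a uniform permutation matrix $P$. Give this state the features $(Pz,Pq)$ and the reward vector $PQ-\gamma\,\mathbb E_i[\max Q]\mathbf1$. Its optimal Q-vector is $PQ$. Let $w$ select the second feature block and let $\theta$ select the first. Then (4) holds.

For any vector $x$, the matrix $\mathbb E_P[PxG^\top P^\top]$ commutes with all permutations, annihilates $\mathbf1$, and has trace $\langle G,x\rangle$. It therefore equals
$$\frac{\langle G,x\rangle}{A-1}\Big(I-\frac{\mathbf1\mathbf1^\top}{A}\Big).$$
Both blocks of $\nabla\mathcal L(\theta)$ consequently vanish, so $\theta$ is a minimizer. Cross-entropy is strictly convex in the logits modulo constants, so all minimizers give the same policy. ∎

Let $R\le R(\Pi)$ be the supremum of $r_1$ over these problems, with $R=0$ if there are none. It suffices to bound $R$ from below, and we may assume it is finite. For real $\alpha,\beta$, define
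$$F(z,Q,q)=\langle G,\alpha z-\beta q\rangle .$$
Call the setting *exact* if $\delta=0$ and either $\Pi$ is hard, or $\kappa=1$ and $\Pi$ is a Boltzmann target.

**Lemma 4.** *If $(\alpha,\beta)\ne0$ and $F\ge0$ on all types, the setting is exact.*

*Proof.* Taking $Q=q=0$ and $z=e_1$ shows that $\alpha\ge0$.

Suppose $\alpha>0$. Put $z=\beta q/\alpha+tv$, divide $F\ge0$ by $t$, and let $t\downarrow0$. Since $v$ is arbitrary, $\Pi(Q)=\operatorname{softmax}(\beta q/\alpha)$. Taking $q=Q$ and using that $\Pi$ beats the uniform distribution somewhere gives $\beta>0$. Thus $\Pi$ is Boltzmann, and $q-Q$ is constant over actions for every type. This forces $\delta=0$ and $\kappa=1$.

Suppose $\alpha=0$. Then $\beta\langle\Pi(Q)-p,q\rangle\ge0$ for every distribution $p$. Taking $q=Q$ and $p$ uniform again gives $\beta>0$. Hence $\Pi(Q)$ is supported on the maximizers of $q$ for every type, and in particular $\Pi$ is hard. Taking $Q=0$ and $q=\delta e_1$ forces $\delta=0$. ∎

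**Lemma 5.** *Suppose the setting is not exact. Put $\rho=3R$, or $\rho=R$ if $\kappa=1$. Let $d(h)=1/A-\Pi(-he_1)_1$. Then $\rho>0$, and there are $\alpha\ge0$ and $\beta\ge M$ such that*
$$F\ge-\rho\quad\text{on every type}, \tag{10}$$
$$\beta\,d(h)\ge N(1-\rho/h)\quad\text{for every }h>0. \tag{11}$$

*Proof.* Consider the points $(r_1,\mathbb E\langle G,z\rangle,\mathbb E\langle G,q\rangle)$ obtained from all finitely supported type distributions with unique maximizers. They form a convex set. By Lemma 3, it is disjoint from the ray $\{(r,0,0):r>R\}$. Separating these sets gives $(c_0,\alpha,\beta)\ne0$, with $c_0\ge0$, such that
$$c_0r_1-\mathbb EF\le c_0R$$
for all such distributions. Replacing $z$ by $z+te_{\hat a}$ and letting $t\downarrow0$ extends this to tied logits, with any maximizer $\hat a$.

Place one type in all games of its scale, and the null type in the others. If $c_0=0$, this gives $F\ge0$, contrary to Lemma 4. We may therefore take $c_0=1$. Each scale occupies at least a third of the games, and all of them if $\kappa=1$. Since $r_1\ge0$, this proves (10).

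Next place a type of scale 1 in game 1, and the null type elsewhere. This gives
$$F\ge N\big(g(\hat a)-\rho\big). \tag{12}$$
In particular $(\alpha,\beta)\ne0$, so (10) and Lemma 4 imply $\rho>0$. Taking $Q=q=0$ and $z=te_1$ in (10), with $t\to\infty$, shows that $\alpha\ge0$.

Now take $Q=q=-he_1$, $z=te_1$ with $t\ge0$, and $\hat a=1$. Inequality (12) becomes
$$\big(p_1-\Pi(Q)_1\big)(\alpha t+\beta h)\ge N(h-\rho).$$
Suppose $\beta\le0$, and choose $h>\rho$. If $\alpha>0$, the choice $t=-\beta h/\alpha$ gives a contradiction. If $\alpha=0$, the limit $t\to\infty$ does. Hence $\beta>0$.

Setting $t=0$ gives (11). Finally, $d(h)\le1/A$, so letting $h\to\infty$ gives $\beta\ge M$. ∎

For the mean regret, use it in place of $r_1$ in the definition of $R$ and in the separation. Placing a type in all games of scale 1 then gives (12) with $N$ replaced by $1$. Everything below carries over with $M=A$.

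We use two elementary facts. First, the logistic function $\sigma$ has derivative at least $1/8$ on $[-1-\log2,1+\log2]$. Hence
$$|\sigma(\ell\pm t)-\sigma(\ell)|\ge\tfrac18\min\{1,t\}\qquad(|\ell|\le\log2,\ t\ge0). \tag{13}$$
Second, given $\beta\ge M$,
$$\beta\ge\frac{M\tau}{22\rho}\ \text{ and }\ \rho\ge\frac{\beta\tau\psi(x)}{1024}\quad\Longrightarrow\quad\rho\ge\frac{\Psi_\tau(\tau x)}{2048}. \tag{14}$$
Indeed, the hypotheses give $\rho\ge M\tau\psi(x)/1024$ and $\rho\ge\tau\sqrt{M\psi(x)}/151$. The first when $x\ge1$, and the second when $x\le1$, give $\rho\ge\tau\sqrt M\,x/1024$.

*Hard targets.* It suffices to take $\kappa=1$ and $\delta>0$. For $0<t<\delta$, the type $z=0$, $Q=te_1$, $q=(t-\delta)e_1$ has
$$F=-\beta(\delta-t)(1-1/A).$$
Use (10) and $\beta\ge M$, and let $t\downarrow0$. This gives $R\ge N(A-1)\delta$.

*Boltzmann targets.* Assume $\Delta>0$, so the setting is not exact. Since $\Pi_\tau(-he_1)_1\ge e^{-h/\tau}/A$, we have $d(h)\le h/(A\tau)$. Taking $h=2\rho$ in (11) gives $\beta\ge M\tau/(4\rho)$.

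To account for $\delta$, let $B$ contain $\lfloor A/2\rfloor$ actions. Take $z=0$, $Q=-\frac\delta2\mathbf1_B$ and $q=\frac\delta2\mathbf1_B$. With $\ell=\log(|B|/(A-|B|))$, inequalities (10) and (13) give
$$\rho\ge\frac{\beta\delta}{2}\Big[\sigma(\ell)-\sigma\Big(\ell-\frac{\delta}{2\tau}\Big)\Big]\ge\frac{\beta\tau}{32}\psi(\delta/\tau). \tag{15}$$

To account for $\kappa>1$, put
$$L=\log A,\qquad y=(\kappa-1)L,\qquad t=\min\Big\{1,\frac{y}{2(\kappa+1)}\Big\}.$$
Considering $\kappa\le3$ and $\kappa>3$ separately shows that $t\ge\min\{1,y\}/8$. Take two types with $z=Le_1$. The first has $Q=q=\tau(L+t)e_1$. The second has $Q=\tau(L-t)e_1$ and $q=\kappa Q$. Then
$$F_1=-d_1\big(\alpha L-\beta\tau(L+t)\big),\qquad F_2=d_2\big(\alpha L-\beta\kappa\tau(L-t)\big),$$
where $d_1,d_2\ge t/8$ by (13), applied with $\ell=\log(A/(A-1))$. Therefore
$$-\frac{16\rho}{t}\le\frac{F_1}{d_1}+\frac{F_2}{d_2}=-\beta\tau\big(y-(\kappa+1)t\big)\le-\frac{\beta\tau y}{2}.$$
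This gives $\rho\ge\beta\tau\psi(y)/256$.

One of $\delta/\tau$ and $y$ is at least $\Delta/(2\tau)$. Together with (15), this yields $\rho\ge\beta\tau\psi(\Delta/\tau)/1024$. By (14), $R\ge\Psi_\tau(\Delta)/6144$. ∎

## Appendix B: Proof of Theorem 2

Part (b) follows from Theorem 1 in the exact settings, and from $\rho>0$ in Lemma 5 in the others.

For part (a), hard targets settle the case $\delta=0$. Assume $\delta>0$. The upper bound follows from Theorem 1, with $\tau=\tau^*$ if $\kappa>1$ and $\tau=\delta\sqrt M$ if $\kappa=1$.

For the lower bound, apply Lemma 5 to an arbitrary target. If $\alpha=0$, take $Q=0$, $q=\delta e_1$ and $z=te_1$, and let $t\to\infty$. Then (10) gives $\rho\ge\beta\delta(1-1/A)\ge M\delta/2$, which suffices.

If $\alpha>0$, define $\tau=\alpha/\beta$. We verify both hypotheses of (14) at this temperature.

*First hypothesis.* Let $h=4\rho$ and $d=d(h)$. By (11), $\beta d\ge3N/4$. Take $Q=q=-he_1$ and $z=-te_1$, where $t=Ad/2$. Since $p_1\ge(1-t)/A$, we have $p_1-\Pi(Q)_1\ge d/2$. Moreover,
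$$F=\beta\big(p_1-\Pi(Q)_1\big)(h-\tau t).$$
If $\tau t\ge2h$, then $F\le-\beta dh/2\le-3\rho/2$, contradicting (10). Hence $d<16\rho/(A\tau)$, and
$$\beta\ge\frac{3N}{4d}\ge\frac{M\tau}{22\rho}.$$

*Second hypothesis.* Suppose the two vectors $q^\pm=\tau(m\pm x)\mathbf1_B$ both form types with the same $Q$. Suppose also that $\ell=m+\log(|B|/(A-|B|))$ satisfies $|\ell|\le\log2$. Choose $z^\pm=(m\pm x/2)\mathbf1_B$. The unknown target $\Pi(Q)$ cancels when the two values of $F$ are added:
$$F^++F^-=-\frac{\alpha x}{2}\big[\sigma(\ell+x/2)-\sigma(\ell-x/2)\big]\le-\frac{\alpha\psi(x)}{16}.$$
By (10), $\rho\ge\beta\tau\psi(x)/32$. Two choices are available:

1. Take $Q=0$, $|B|=\lfloor A/2\rfloor$, $m=0$ and $x=\delta/\tau$.
2. Take $B=\{1\}$, $m=\log A$, $x=\frac{\kappa-1}{\kappa+1}\log A$ and $Q=q^-$. Then $q^+=\kappa Q$.

Use the larger value of $x$. It satisfies $\tau x\ge\delta$ and $\min\{1,x\}\ge\frac14\min\{1,(\kappa-1)\log A\}$. By (14),
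$$2048\rho\ge\tau x\big(\sqrt M+M\min\{1,x\}\big)\ge\frac\delta4\Big(\sqrt M+M\min\{1,(\kappa-1)\log A\}\Big).\qquad∎$$

## Appendix C: Proof of Theorem 3

Let $\tilde p(a_j)\propto\omega^je^{z(a_j)}$, and suppose $\hat a=a_k$. For $j<k$, we have $\tilde p(a_j)\le\omega^{j-k}\tilde p(a_k)$. Hence
$$\sum_{j<k}\tilde p(a_j)\le\frac1{\omega-1}\sum_{j\ge k}\tilde p(a_j).$$
The actions $a_k,\dots,a_{A-1}$ therefore carry probability at least $1-1/\omega$. Each has gap at least $g(\hat a)$, so
$$(1-1/\omega)\,g(\hat a)\le\langle\tilde p,g\rangle .$$

At a minimizer, $\mathbb E[\phi(\tilde p-e_{a_0})^\top]=-2\lambda\theta$ and $\lambda\|\theta\|^2\le\mathcal L_{\rm rank}(0)\le A\log\omega$. Pairing the first identity with $w$ and using (3) gives
$$\mathbb E\langle\tilde p,g\rangle\le\mathbb E\langle\tilde p,b-q\rangle=\mathbb E[b-q(a_0)]+2\lambda\langle\theta,w\rangle\le\delta+2\|w\|\sqrt{\lambda A\log\omega}.$$
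This proves the upper bound.

For the lower bound, give game $i$ a single state, with features $\phi_i=e_i-\mathbf1/N\in\mathbb R^N$ and values $Q_i=h_ie_A$, where $h_i>0$. A unit-free method outputs the same $\theta$ for all choices of the $h_i$. Since $\sum_i\phi_i=0$, some game $i$ has $z_i(A)\le z_i(1)$. The student does not choose action $A$ there, so $r_i=h_i$.

For $0<t<\delta$, set $h_j=t$ for $j\ne i$, and $h_i=N\delta-(N-1)t$. The vectors $q_j=(h_j-\delta)e_A$ sum to zero, so $w=\sum_je_jq_j^\top$ represents them. Condition (4) holds with $\kappa=1$. As $t\downarrow0$, the regret in game $i$ tends to $N\delta$, and the mean regret tends to $\delta$. ∎

## Appendix D: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The update is $\theta_{t+1}=\theta_t-\eta\,\phi(s_t)(p_t-\pi_t)^\top$. Put $x=W/(\tau\sqrt n)$. Expanding $\|\theta_{t+1}-w/\tau\|^2$ and summing, as in Zinkevich (2003), gives
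$$\frac1n\sum_t\langle p_t-\pi_t,z_t-q_t/\tau\rangle\le\frac{x^2}{2\eta}+\frac\eta{2n}\sum_t\|p_t-\pi_t\|_2^2 .$$
If $x\le1$, then $\eta=1$, and Pinsker's inequality bounds the last term by the average of $\mathrm{KL}(\pi_t\|p_t)$. If $x>1$, then $\eta=x$, and $\|p_t-\pi_t\|_2^2\le2$ bounds the right side by $3x/2$.

In both cases, (6) holds for a uniformly chosen $t$, with $\xi=W/\sqrt n$. Lemma 2 completes the proof. ∎

*Proof of Proposition 2.* Let $Q$ be the true values and $Q+\tau v$ the reported ones, so $|v_a|\le\nu/\tau$. Since $Q$ is linear in $\phi$ up to a constant over actions, $\pi=\Pi_\tau(Q)$ is a function of $\phi$. The reported target has coordinates $\pi_ae^{X_a-Y}$, where
$$X_a=v_a-\langle\pi,v\rangle,\qquad Y=\log\sum_a\pi_ae^{X_a}.$$

Jensen's inequality and Hoeffding's lemma give $0\le Y\le\nu^2/(2\tau^2)$. Conditional on $\phi$, each $X_a$ has mean zero and magnitude at most $2\nu/\tau$. The same two inequalities show that the conditional mean $\bar\pi$ of the reported target satisfies
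$$e^{-\nu^2/(2\tau^2)}\le\bar\pi_a/\pi_a\le e^{2\nu^2/\tau^2}.$$

The loss (1) is unchanged if the target is replaced by $\bar\pi$, which is the Boltzmann target of $\bar Q=\tau\log\bar\pi$. We have
$$\operatorname{osc}(\bar Q-Q)\le\bar\delta:=\frac{5\nu^2}{2\tau}.$$
Theorem 1, with $\kappa=1$, bounds the regret under $\bar Q$ by $36\Psi_\tau(\bar\delta)$. The true regret exceeds this by at most $\bar\delta$. ∎
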